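\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\def\I{\mathbf{I}}
\def\L{\mathbf{L}}
\def\R{\mathbf{R}}
\def\U{\mathbf{U}}
\def\W{\mathbf{W}}
\def\Z{\mathbf{Z}}
\def\Ph{\boldsymbol{\Phi}}
\def\bb{\mathbf{b}}
\def\s{\mathbf{s}}
\def\t{\mathbf{t}}
\def\w{\mathbf{w}}
\def\eps{\varepsilon}
\def\Ot{\widetilde{O}}

\title{Recursive regression over expanding graphs in almost-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear regression over graphs (LRG) predicts a smooth graph signal from $K$ input features. Venkitaraman, Chatterjee and Wahlberg gave a recursion for its coefficients as nodes join the graph, which takes $\Omega(K^2n^3)$ operations for $n$ nodes. We give a randomized recursion that keeps the coefficients of every node within $\eps$ of the batch solution after every arrival. For $m$ edges its total cost is $\Ot(m)+Kn^{1+o(1)}\eps^{-4}$. For maximum degree $d$, a deterministic version costs $Kdn^{1+o(1)}\eps^{-2}$. The weights and the smoothing strength need only be polynomially bounded, and one run serves all values of the hyperparameters. We also show that keeping the coefficients in memory forces $\Omega(Kn/\eps)$ changes, even on a path, so that no exact recursion of this kind is subquadratic.
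\end{abstract}

\noindent\textbf{Keywords:} Linear regression, expanding graphs, graph signal processing, dynamic Laplacian systems, sparsification.

\section{Introduction}
Many networks that carry data grow while they are in use. A predictor that relies on the network must then be revised with each new node. If the predictor smooths strongly over the graph, one arrival can affect every earlier node, and it is not evident that a revision can be much cheaper than retraining. We show that it can be for linear regression over graphs (LRG) \cite{LRG}.

LRG maps an input $\mathbf{x}$ to the prediction $\mathbf{y}=\W^\top\boldsymbol\phi(\mathbf{x})$, in which
\begin{itemize}
\item $\boldsymbol\phi(\mathbf{x})\in\mathbb{R}^K$ is a fixed feature vector, and the features of the $N$ training inputs are the rows of $\Ph\in\mathbb{R}^{N\times K}$;
\item $\mathbf{y}$ has one entry for each of the $M$ nodes of a graph with Laplacian $\L$;
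\item node $v$ has a column $\w_v$ of $\W\in\mathbb{R}^{K\times M}$ and a column $\t_v$ of the training targets $\mathbf{T}\in\mathbb{R}^{N\times M}$.
\end{itemize}
The batch solution $\hat\W$ minimizes
\begin{equation}\label{eq:cost}
\|\mathbf{T}-\Ph\W\|_F^2+\alpha\|\W\|_F^2+\beta\,\mathrm{tr}(\Ph\W\L\W^\top\Ph^\top).
\end{equation}

Venkitaraman, Chatterjee and Wahlberg \cite[Proposition 1]{VCW} expressed the solution for $M+1$ nodes through the one for $M$ nodes. Their recursion, NR-LRG, updates a dense $KM\times KM$ inverse, so it spends $\Omega(K^2M^2)$ operations per node. It is also tied to one pair $(\alpha,\beta)$. We ask whether the whole sequence of solutions can be followed, at every node, for about the cost of reading the data. The contributions are these:
\begin{itemize}
\item We give a recursion with almost-linear total cost whose error is at most $\eps$ at every node and every time. The hyperparameters may be chosen when the coefficients are read (Proposition~\ref{prop:main}).
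\item We show that a polynomial dependence on $1/\eps$ is unavoidable if the coefficients are kept in memory (Proposition~\ref{prop:lower}).
\end{itemize}

\subsection{Literature survey}
LRG reduces to $K$ systems of the form $(\I+\gamma\L)s=b$. Solving these afresh with a fast Laplacian solver \cite{ST} costs $\Ot(K(m+n))$ per arrival, where $n$ and $m$ count nodes and edges and $\Ot$ hides powers of $\log n$. This already improves on NR-LRG, but the total is at least quadratic. Later work on expanding graphs by Das and Isufi \cite{DI} bounds the regret of learned graph filters, which is a different objective. Dynamic push methods for PageRank-type systems \cite{ZLG,Instant} give node-wise guarantees, allow deletions, and depend more mildly on $\eps$ than our method. Their cost, however, grows polynomially with the mean length of the underlying random walk, which here scales with $\gamma$ times the weighted degree.

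Dynamic Laplacian algorithms avoid that dependence. The first ones for general graphs took polynomial time per operation \cite{DGGP,CGHPS}. Under edge insertions, van den Brand et al.\ \cite{pnorm} track the energy of one fixed demand in almost-linear time. Accuracy in energy controls only the sum of the squared errors over the nodes, and leaves individual nodes free to be far off. Very recently, Goranci et al.\ \cite{GKPZZ} obtained total time $m(1/\eps)^{O(\sqrt{\log n}\log\log n)}$ for insertions and energy queries on demands with polylogarithmic support, including effective resistances. Our right-hand sides are dense, we maintain every entry of the solution, and our cost is polynomial in $1/\eps$; we do not compute resistances. We know of no earlier almost-linear bound for node-wise accuracy with polynomially large $\gamma$, even for $K=1$ and bounded degree.

Several ideas below are borrowed. Solving Laplacian systems by cycle updates is due to Kelner et al.\ \cite{KOSZ}. We find the cycles with the data structure of Chen et al.\ \cite{CKLMP}, whose certificates Liu \cite{Liu} used to obtain node-wise information about shortest paths. Our entropy estimate is in the spirit of \cite{BDKY} and of the localization of electrical flows \cite{SRS,GNS}. Sampling against bundles of spanners comes from \cite{KX,ADKKP}, and martingales that modify one random edge at a time appear in \cite{LS}. Sparsified Laplacian smoothing was analysed in the Euclidean norm in \cite{SWT}. The new steps are the node-wise error bounds for cycle updates and for edge sampling, Lemmas~\ref{lem:thin}--\ref{lem:half}.

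\subsection{Graph signal processing}
Graphs are simple and undirected. Give each edge $e=(i,j)$ an arbitrary orientation. Write $\chi_e=\mathbf{1}_i-\mathbf{1}_j$, where $\mathbf{1}_i$ is the indicator of node $i$, and write $\nabla_e y=y_i-y_j$ for a scalar or vector-valued signal $y$. With edge weights $c_e>0$, the Laplacian is $\L=\sum_ec_e\chi_e\chi_e^\top$. The matrices $(\I+\L)^{-1}$ and $\exp(-t\L)$, $t>0$, are symmetric and stochastic. Their $(u,v)$ entries are positive exactly when $u$ and $v$ are connected.

\subsection{Linear regression for graph signals (LRG)}
Let $\Ph^\top\Ph=\U\,\mathrm{diag}(\sigma_1,\dots,\sigma_K)\U^\top$, where $\U$ is orthogonal with columns $\mathbf{u}_k$. Define $\bb_v\in\mathbb{R}^K$ by $b_v(k)=\sigma_k^{-1/2}\mathbf{u}_k^\top\Ph^\top\t_v$, with $b_v(k)=0$ if $\sigma_k=0$. Bessel's inequality gives $\|\bb_v\|_2\le\|\t_v\|_2$. For $\gamma\ge0$, define the smoothed signal
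\[
\s_v^\gamma=\sum_u\big[(\I+\gamma\L)^{-1}\big]_{vu}\bb_u .
\]
The minimizer of \eqref{eq:cost} solves $\Ph^\top\Ph\W(\I+\beta\L)+\alpha\W=\Ph^\top\mathbf{T}$. Multiplying by $\mathbf{u}_k^\top$ yields
\begin{equation}\label{eq:modes}
\mathbf{u}_k^\top\hat\w_v=\frac{\sqrt{\sigma_k}}{\sigma_k+\alpha}\,s_v^{\gamma_k}(k),
\qquad \gamma_k=\frac{\beta\sigma_k}{\sigma_k+\alpha}\le\beta .
\end{equation}
We measure errors in the norm $\|\w\|_\alpha=(\|\Ph\w\|_2^2+\alpha\|\w\|_2^2)^{1/2}$.

\section{Node-recursive regression in almost-linear time}
Nodes $1,\dots,n$ arrive in order, where $n\ge3$ is known. Node $v$ brings $\t_v$ and its edges to earlier nodes, with weights $a_e$. Let $\mathcal{G}_M$ be the graph after $M$ arrivals, let $\hat\W_M$ be its batch solution, and let $m$ be the number of edges of $\mathcal{G}_n$. Fix a constant $C\ge1$, on which implied constants may depend, and assume
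\[
n^{-C}\le a_e\le n^C,\qquad K\le n^C,\qquad \|\t_v\|_2\le1 .
\]
The last condition fixes the scale of the targets. Call $(\alpha,\beta)$ \emph{admissible} if $\alpha\ge0$, $\Ph^\top\Ph+\alpha\I$ is invertible, and $0\le\beta\le n^C$.

We count arithmetic operations. The bounds omit one factorization of $\Ph$ and the $O(NK)$ operations per node that form $\bb_v$. The latter match the cost of forming $\Ph^\top\t_v$ in NR-LRG.

\begin{proposition}\label{prop:main}
Let $1/n\le\eps\le1/2$. There is an online algorithm whose state after $M$ arrivals defines a matrix $\tilde\Z_M\in\mathbb{R}^{K\times M}$ for each admissible $(\alpha,\beta)$. Any entry can be read in $O(\log n)$ operations, and the columns of $\tilde\W_M=\U\tilde\Z_M$ satisfy
\begin{equation}\label{eq:goal}
\max_{v\le M}\|\tilde\w_v-\hat\w_v\|_\alpha\le\eps
\end{equation}
in the following two senses.
\begin{itemize}
\item[(a)] For any arrival sequence fixed in advance, with probability at least $1-1/n$, \eqref{eq:goal} holds simultaneously for all $M$ and all admissible $(\alpha,\beta)$. The total cost of all arrivals is
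\[
\Ot(m)+Kn^{1+o(1)}\eps^{-4}.
\]
\item[(b)] If a bound $d\ge1$ on the number of neighbours of each node is given, a deterministic version always satisfies \eqref{eq:goal}, at total cost
\[
Kdn^{1+o(1)}\eps^{-2}.
\]
\end{itemize}
For one pair $(\alpha,\beta)$ chosen in advance, the whole matrix $\tilde\Z_M$ can be kept in memory within the same bounds.
\end{proposition}

Algorithm~\ref{alg} outlines the method, and Section~\ref{sec:proof} contains the proof.

Two comments are in order. First, for fixed $\eps$ the cost in (a) is within a factor $n^{o(1)}$ of $m+Kn$, the cost of reading the graph and writing the final coefficients once. Second, the bounds are amortized. A single arrival may change every column, but a potential argument shows that this cannot happen often.

\begin{corollary}
Whenever \eqref{eq:goal} holds, the recursive and batch predictions for any feature vector $\boldsymbol\phi$ differ at each node by at most
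\[
\eps\,\big(\boldsymbol\phi^\top(\Ph^\top\Ph+\alpha\I)^{-1}\boldsymbol\phi\big)^{1/2}.
\]
Moreover, if $\|b\|_\infty\le1$ and $0\le\gamma\le n^C$, all entries of $(\I+\gamma\L)^{-1}b$ can be maintained to within $\eps$ at the costs above with $K=1$.
\end{corollary}

The first claim is the Cauchy--Schwarz inequality. The second is the case $\Ph=1$, $\alpha=0$, $\beta=\gamma$.

\subsection{The choice of the hyperparameters}
The authors of \cite{VCW} point out that cross-validation selects different hyperparameters as the graph grows, so that NR-LRG departs from the batch solution. They leave a rigorous comparison of the two open. The state of Algorithm~\ref{alg} does not depend on $(\alpha,\beta)$. The pair can therefore be changed at any time, even after inspecting the output, and \eqref{eq:goal} still compares with the batch solution for the new pair.

\begin{algorithm}[t]
\caption{Almost-linear node-recursive LRG}\label{alg}
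\begin{algorithmic}[1]
\State Factorize $\Ph$ and fix a grid $\Gamma$ of $O(\log^2n)$ values of $\gamma$ (Section~\ref{sec:final}).
\State Start a cycle solver for each $\gamma\in\Gamma$ and $k\le K$ (Section~\ref{sec:track}).
\For{each incoming node $v$}
\State Compute $\bb_v$ and join $v$ to the ground node of every solver.
\State In case (a), sample and reweight the new edges (Section~\ref{sec:sample}).
\State Insert the remaining edges into the solvers.
\State Run each solver until it certifies, updating the stored values $\tilde s_v^\gamma(k)$ of the reported nodes.
\EndFor
\State To read an entry, interpolate the stored values at $\gamma_k$ and apply \eqref{eq:modes}.
\end{algorithmic}
\end{algorithm}

\section{A worst-case example}
NR-LRG is exact, while Proposition~\ref{prop:main} is approximate. A growing path shows that this concession is necessary.

\begin{proposition}\label{prop:lower}
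Let $n$ be even, $1/n\le\eps\le1/16$, $\Ph=\U=\I_K$, $\alpha=0$ and $\beta=n^4$. There is an arrival sequence on a unit-weight path for which any stored matrix that satisfies \eqref{eq:goal} after every arrival undergoes $\Omega(Kn/\eps)$ entry changes. In particular, the exact coefficients undergo $\Omega(Kn^2)$ changes.
\end{proposition}

\begin{proof}
Join each node to its predecessor. Let $\mathbf{q}=K^{-1/2}(1,\dots,1)^\top$, and set $\t_v=\mathbf{0}$ for $v\le n/2$ and $\t_v=\mathbf{q}$ otherwise. For $M\ge n/2$, the mean target is $\mu_M\mathbf{q}$ with $\mu_M=1-n/(2M)$. The path has spectral gap $4\sin^2(\pi/(2M))\ge4/n^2$, so
\[
\|\hat\w_v-\mu_M\mathbf{q}\|_2\le\frac{\sqrt n}{4n^2}\le\frac\eps2 .
\]
Every stored column is therefore within $3\eps/2$ of $\mu_M\mathbf{q}$.

The mean rises from $0$ to $1/2$ in steps of at most $2/n\le2\eps$. Hence there are $\lfloor1/(16\eps)\rfloor$ consecutive periods in each of which it rises by between $6\eps$ and $8\eps$. If $j$ entries of a column are unchanged over a period, then $6\eps\sqrt{j/K}\le3\eps$, so $j\le K/4$. Each period thus changes at least $3K/4$ entries in each of the first $n/2$ columns. For the last claim, take $\eps=1/n$.
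\end{proof}

\section{Discussion and Conclusions}
For fixed accuracy, the LRG coefficients of an expanding graph can be followed at every node in almost the time needed to read the input. The result is asymptotic: the factor $n^{o(1)}$ inherited from \cite{CKLMP} is large, and we have not run experiments.

Three questions remain. The best power of $1/\eps$ for stored coefficients lies between one and two for bounded degree, and between one and four in general. Part (a) assumes that arrivals do not depend on the algorithm's random choices, whereas part (b) needs no such assumption. Finally, we do not know whether $n^{o(1)}$ can be replaced by a power of $\log n$.

\section{Proof of Proposition~\ref{prop:main}}\label{sec:proof}
We use four published results. A \emph{circulation} is a real function on oriented edges with zero net flow at every node.

\begin{fact}[Cycle solver]\label{f:cycle}
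Consider a graph with at most $m'$ nodes and edges, carrying polynomially bounded lengths $\ell_e>0$ and gradients $\bar g_e$. There are a number $1\le\kappa\le(m')^{o(1)}$ and a deterministic data structure that implicitly maintains a circulation $f$, initially zero. It supports inserting an edge with zero flow, changing the gradient of an edge just reported, and a \emph{call}. A call does one of the following.
\begin{itemize}
\item It certifies that $|\bar g^\top\Delta|\le\kappa\sum_e\ell_e|\Delta_e|$ for every circulation $\Delta$.
\item It adds to $f$ a circulation $\Delta$ with $\bar g^\top\Delta\le-1$ and $\sum_e\ell_e|\Delta_e|\le1$, and reports some edges with their current flows.
\end{itemize}
After each call $\ell_e|f_e-\bar f_e|\le1/4$ for all $e$, where $\bar f_e$ is the last reported flow, or zero if there is none. A sequence of $t$ operations reports $O(t)$ edges and costs $(m'+t)(m')^{o(1)}$.
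\end{fact}

This is \cite[Definition 3.7 and Theorem 3.8]{CKLMP} with quality and step size $1$ and accuracy $1/4$; see also \cite[Theorem 4]{Liu}.

\begin{fact}[Distance oracle \cite{FNP}]\label{f:dist}
For an unweighted $n$-node graph undergoing $m'$ edge insertions, there is a deterministic oracle with total update cost $\Ot(n+m')$ and query cost $\Ot(1)$. Its answer lies between the true distance and $\lambda_0$ times that distance, where $\lambda_0=\Ot(1)$.
\end{fact}

\begin{fact}[Freedman's inequality {\cite[Corollary 1.3]{Tropp}}]\label{f:freed}
Let a martingale in $\mathbb{R}^K$ start at zero. Suppose its increments have norm at most $r$, and the conditional expectations of their squared norms sum to at most $V$. Then its final norm exceeds $t$ with probability at most $(K+1)\exp(-t^2/(2V+2rt/3))$.
\end{fact}

\begin{fact}[Interpolation {\cite[Theorems 8.2 and 15.2]{Tref}}]\label{f:cheb}
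Let a function be analytic and bounded by $3$ in the Bernstein ellipse of parameter $2$ of an interval. Its interpolant at $p+1$ Chebyshev points has error at most $12\cdot2^{-p}$ on the interval. The Lebesgue constant of these points is at most $\Lambda=1+\frac2\pi\log(p+1)$.
\end{fact}

\subsection{Estimates for one row of the resolvent}
Consider a graph on at most $n$ nodes with weights $c_e$, which absorb the factor $\gamma$. Let $\R=(\I+\L)^{-1}$ and $\s_u=\sum_jR_{uj}\bb_j$, so that $\|\s_u\|_2\le1$. Fix a node $v$ and put $h=\R\mathbf{1}_v$. Then $h$ is a probability vector and $\L h=\mathbf{1}_v-h$. For $e=(i,j)$, write $h_e^+=h_i+h_j$. Since $h$ vanishes outside the component of $v$, we restrict the sums in this subsection to that component, where $h>0$.

\begin{lemma}\label{lem:res}
We have
\begin{align}
\sum_ec_e\frac{(\nabla_eh)^2}{h_e^+}\le\sum_ec_e\,\nabla_eh\,\nabla_e\log h&\le\log n,\label{eq:ent}\\
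\sum_ec_eh_e^+\|\nabla_e\s\|_2^2&\le1,\label{eq:var}\\
|\nabla_eh|&\le\chi_e^\top\R\chi_e\quad\text{for every edge }e.\label{eq:max}
\end{align}
\end{lemma}

\begin{proof}
The first inequality in \eqref{eq:ent} follows from $|\log x-\log y|\ge|x-y|/(x+y)$. The middle sum equals
\[
(\log h)^\top\L h=\log h_v-\sum_uh_u\log h_u\le\log n .
\]

For \eqref{eq:var}, let $s$ and $b$ be one coordinate of $\s$ and $\bb$, so that $\L s=b-s$. With $s^2$ the entrywise square,
\[
\sum_{e\ni i}c_e(\nabla_es)^2=2s_i(\L s)_i-(\L s^2)_i .
\]
Multiply by $h_i$ and sum over $i$. Using $\L h=\mathbf{1}_v-h$, we obtain
\[
\sum_ec_eh_e^+(\nabla_es)^2=\sum_ih_i(2s_ib_i-s_i^2)-s_v^2\le\sum_ih_ib_i^2 .
\]
Summing over the $K$ coordinates proves \eqref{eq:var}.

For \eqref{eq:max}, let $e=(i,j)$ and $y=\R\chi_e$. This vector is nonzero and sums to zero, so its maximum is positive. At a maximizer $u$ we have $(\chi_e)_u=y_u+(\L y)_u>0$, which forces $u=i$. Likewise, the minimum is negative and is attained at $j$. Hence $|\nabla_eh|=|y_v|\le y_i-y_j=\chi_e^\top\R\chi_e$.
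\end{proof}

Call a weighted graph \emph{$d$-thin} if its edges can be charged to nodes as follows. An edge with $c_e\ge1/d$ is charged to one endpoint, any other edge is charged to both, and no node is charged more than $d$ times. Such a graph has at most $dn$ edges. A graph of maximum degree at most $d$ is $d$-thin whatever its weights.

\begin{lemma}\label{lem:thin}
In a $d$-thin graph, $\sum_e\sqrt{c_e}\,|\nabla_eh|\le3\sqrt d\log n$.
\end{lemma}

\begin{proof}
If $c_e\ge1/d$ and $|\nabla_e\log h|\ge1$, then $\sqrt{c_e}|\nabla_eh|\le\sqrt d\,c_e\nabla_eh\nabla_e\log h$. By \eqref{eq:ent}, these edges contribute at most $\sqrt d\log n$.

Any other edge is either charged to both endpoints, or has endpoint values of $h$ within a factor $3$ of each other. In both cases, $h_e^+$ is at most four times the sum of $h$ over its charged endpoints. So $\sum h_e^+\le4d$ over these edges. By Cauchy--Schwarz and \eqref{eq:ent}, they contribute at most $\sqrt{4d\log n}\le2\sqrt d\log n$.
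\end{proof}

\subsection{Tracking the solution on a thin graph}\label{sec:track}
\begin{lemma}\label{lem:track}
Let a growing graph on at most $n$ nodes be $d$-thin at all times, and let $0<\delta\le1$. Suppose that $d$, $1/\delta$, the weights and their reciprocals are at most $n^{O(1)}$. A deterministic algorithm stores vectors $\tilde\s_v$ with $\max_v\|\tilde\s_v-\s_v\|_2\le\delta$ after every arrival, at total cost $Kdn^{1+o(1)}\delta^{-2}$.
\end{lemma}

\begin{proof}
We use one solver from Fact~\ref{f:cycle} per coordinate, with $m'=O(dn)$. Put
\[
\omega=2+3\sqrt d\log n,\qquad \rho=2\kappa\omega\sqrt K/\delta .
\]
Fix a coordinate, with scalar signals $b$ and $s$. Add a ground node $0$, and insert a ground edge $(0,u)$ when $u$ arrives. Nodes that have not arrived are isolated. Let $E$ be the current set of non-ground edges. For a circulation $f$, define
\[
D(f)=\frac12\sum_{e\in E}\frac{f_e^2}{c_e}+\frac12\sum_u(f_{0u}-\rho b_u)^2 .
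\]
Its gradient $g$ has entries $f_e/c_e$ on $E$ and $f_{0u}-\rho b_u$ on ground edges. Give the solver the lengths $\ell_e=c_e^{-1/2}$ on $E$ and $\ell_{0u}=1$. Give it the gradient $\bar g$ evaluated at $\bar f$, refreshed whenever an edge is reported. Then
\begin{equation}\label{eq:stale}
|g_e-\bar g_e|=\ell_e^2|f_e-\bar f_e|\le\ell_e/4
\end{equation}
on all edges. After each arrival, call the solver until it certifies. Store $\tilde s_u=b_u-\bar f_{0u}/\rho$, which changes only when $(0,u)$ is reported.

\emph{Cost.} By \eqref{eq:stale}, a call that adds $\Delta$ changes $D$ by
\[
g^\top\Delta+\frac12\sum_e\ell_e^2\Delta_e^2\le-1+\frac14+\frac12=-\frac14 .
\]
The potential $D$ is nonnegative and starts at zero. Inserting an edge of $E$ leaves it unchanged, and inserting $(0,u)$ raises it by $\rho^2b_u^2/2$. So there are at most $2\rho^2\sum_ub_u^2$ such calls, and at most $2\rho^2n$ over all coordinates. There are also $Kn$ certifying calls and $O(Kdn)$ insertions. Fact~\ref{f:cycle} gives the stated cost.

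\emph{Accuracy.} Suppose the solver has just certified. Fix $v$ and let $h=\R\mathbf{1}_v$. Set
\[
\Delta_e=c_e\nabla_eh\quad(e\in E),\qquad \Delta_{0u}=(\mathbf{1}_v-h)_u .
\]
This is a circulation because $\L h=\mathbf{1}_v-h$, and Lemma~\ref{lem:thin} gives $\sum_e\ell_e|\Delta_e|\le\omega$. Since $f$ is a circulation, $\sum_{e\in E}f_e\nabla_eh=\sum_uh_uf_{0u}$. Using $h^\top b=s_v$, we get
\[
g^\top\Delta=\sum_uh_uf_{0u}+\sum_u(f_{0u}-\rho b_u)(\mathbf{1}_v-h)_u=f_{0v}-\rho b_v+\rho s_v .
\]
The certificate and \eqref{eq:stale} bound the left side by $(\kappa+1/4)\omega$ in absolute value. Also $|f_{0v}-\bar f_{0v}|\le1/4$. Hence $\rho|s_v-\tilde s_v|\le2\kappa\omega$, so each coordinate has error at most $\delta/\sqrt K$.
\end{proof}

\subsection{Sampling edges with node-wise accuracy}\label{sec:sample}
To \emph{halve} a set $F$ of edges is to delete each one or double its weight, independently and with equal probability.

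\begin{lemma}\label{lem:half}
Let $\eta\le1/(2\log n)$. Let $F$ be a set of edges of a graph $H$ on at most $n$ nodes such that
\begin{equation}\label{eq:lev}
c_e\,\chi_e^\top(\I+\L_{H\setminus F})^{-1}\chi_e\le\eta\qquad\text{for all }e\in F .
\end{equation}
Let $\s$ and $\s'$ be the smoothed signals before and after halving $F$. For every constant $A$, with probability at least $1-n^{-A}$,
\[
\max_v\|\s_v'-\s_v\|_2=O_A(\sqrt\eta\log n).
\]
\end{lemma}

\begin{proof}
Fix $v$ and process the edges of $F$ in uniformly random order. Suppose a set $F'$ of $j$ edges remains, and let $\R$, $h$ and $\s$ refer to the current graph. This graph contains $H\setminus F$, so $\tau_e:=c_e\chi_e^\top\R\chi_e\le\eta<1/2$ for $e\in F'$.

Put $\boldsymbol\zeta_e=c_e\,\nabla_eh\,\nabla_e\s$. By \eqref{eq:max}, $c_e|\nabla_eh|\le\eta$. It follows that
\[
\|\boldsymbol\zeta_e\|_2\le2\eta,\qquad
\sum_{e\in F'}\|\boldsymbol\zeta_e\|_2^2\le\eta,\qquad
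\sum_{e\in F'}\|\boldsymbol\zeta_e\|_2\le\sqrt{\log n}.
\]
The first bound uses $\|\nabla_e\s\|_2\le2$. The second uses $|\nabla_eh|\le h_e^+$ and \eqref{eq:var}. The third is Cauchy--Schwarz with \eqref{eq:ent} and \eqref{eq:var}.

The next step picks $e\in F'$ and $\xi\in\{-1,1\}$ uniformly, and adds $\xi c_e$ to the weight of $e$. By the Sherman--Morrison formula, $\s_v$ changes by
\[
-\frac{\xi}{1+\xi\tau_e}\,\boldsymbol\zeta_e .
\]
This increment has norm at most $2\|\boldsymbol\zeta_e\|_2\le4\eta$, and its average over $\xi$ is $\tau_e\boldsymbol\zeta_e/(1-\tau_e^2)$. Averaging over $e$ as well, its conditional mean has norm at most $2\eta\sqrt{\log n}/j$, and its conditional second moment is at most $4\eta/j$.

Now $\sum_{j\le|F|}1/j\le3\log n$. So the conditional means add up to a vector of norm at most $6\eta\log^{3/2}n\le6\sqrt\eta\log n$. The centred increments satisfy Fact~\ref{f:freed} with $r=8\eta$ and $V=12\eta\log n$. Take $t$ to be a large constant times $\sqrt\eta\log n$, use $K\le n^C$, and take a union bound over $v$.
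\end{proof}

\begin{lemma}\label{lem:sparse}
Let $n^{-O(1)}\le\delta\le1$, and let $\Gamma$ be a set of $\Ot(1)$ numbers between $n^{-O(1)}$ and $n^{O(1)}$. At total cost $\Ot(m+n\delta^{-2})$, one can build online, by insertions only, graphs $H^\gamma$ for $\gamma\in\Gamma$ with these properties.
\begin{itemize}
\item Each $H^\gamma$ is always $d$-thin for some fixed $d=\Ot(\delta^{-2})$, with weights between $n^{-O(1)}$ and $n^{O(1)}$.
\item For any fixed arrival sequence, with probability at least $1-1/n$, the smoothed signal of $H^\gamma$ is within $\delta$ of $\s_v^\gamma$ for all nodes $v$, all times and all $\gamma\in\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\eta=\delta^2/(C'\log^4n)$ for a large constant $C'$, and put
\[
\lambda=2\lambda_0\lceil\log_2n\rceil,\qquad q=\lceil4\lambda/\eta\rceil,\qquad J=\lceil A\log_2n\rceil,
\]
where $A$ is a large constant chosen before $C'$.

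\emph{Stores.} A \emph{store} is an initially empty unweighted graph with the oracle of Fact~\ref{f:dist}. It \emph{covers} an edge if the estimated distance between the endpoints is at most $\lambda$. In that case it contains a path of at most $\lambda$ edges between them. We add to a store only edges that it does not cover, so its girth exceeds $2\lceil\log_2n\rceil$. By breadth-first search, a graph of that girth and minimum degree at least $3$ has more than $n$ nodes. Repeatedly removing a node of degree at most $2$ therefore charges each edge of a store to one endpoint, with at most two charges per node.

\emph{First stage.} Group edges into $O(\log n)$ classes by $\lfloor\log_2a_e\rfloor$. Keep $q$ stores for each class and each level $0\le j<J$. A new edge enters level $0$. At level $j$ it probes $J$ independent uniformly random stores of its class and level.
\begin{itemize}
\item If some probed store does not cover it, the edge is added to one such store and is \emph{accepted} with weight $2^ja_e$.
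\item Otherwise a fair coin either discards it or sends it to level $j+1$.
\end{itemize}
An edge that reaches level $J$ is discarded.

\emph{Second stage.} For each $\gamma$, multiply the weight of a newly accepted edge by $\gamma$. While the weight is below $\eta/2$, toss a fair coin to delete the edge or double its weight. This takes $O(\log n)$ rounds. If the edge survives, insert it into $H^\gamma$.

\emph{Thinness and cost.} There are $\Ot(1/\eta)$ stores, and all final weights are at least $\eta/2$. So $H^\gamma$ is $d$-thin when $d$ is the larger of $2/\eta$ and twice the number of stores. The weights are polynomially bounded because $2^J=n^{O(1)}$. Each store has at most $2n$ edges and costs $\Ot(n)$ in total. Each incoming edge costs a further $\Ot(1)$.

\emph{Accuracy.} Say that the probes of an edge at a level are \emph{misleading} if all probed stores cover it but fewer than half of the $q$ stores do. For a given edge and level, this has probability at most $2^{-J}\le n^{-A}$. A given edge also reaches level $J$ with probability at most $n^{-A}$.

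Fix a time $M$. Let $H_j$ consist of the edges of $\mathcal{G}_M$ accepted below level $j$, with their accepted weights, and those that reach level $j$, with weights $2^ja_e$. Then $H_0=\mathcal{G}_M$, and $H_J$ is the accepted graph unless some edge reaches level $J$. The graph $H_{j+1}$ arises from $H_j$ by halving the set $F_j$ of edges that toss a coin at level $j$.

Condition on the probes at levels at most $j$ and the coins at levels below $j$. These determine $H_j$, $F_j$, and whether any probes at level $j$ were misleading. They are independent of the coins at level $j$. Suppose no probes at level $j$ were misleading. Then the endpoints of each $e\in F_j$ are joined in $H_j\setminus F_j$ by at least $q/2$ edge-disjoint paths. Each path has at most $\lambda$ edges, all with at least half the weight of $e$. Splitting a unit flow equally among these paths, Thomson's principle shows that the weight of $e$ times the effective resistance between its endpoints in $H_j\setminus F_j$ is at most $4\lambda/q\le\eta$.

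This product is unchanged when all weights are multiplied by $\gamma$, and the effective resistance is an upper bound for $\chi_e^\top(\I+\L)^{-1}\chi_e$. So \eqref{eq:lev} holds for $\gamma H_j$ and $F_j$. Each round of the second stage is also a halving. It satisfies \eqref{eq:lev} because $c_e<\eta/2$ and $\chi_e^\top(\I+\L)^{-1}\chi_e\le2$.

Apply Lemma~\ref{lem:half} to these $O(\log n)$ halvings, for every $M$ and $\gamma$. For $A$ large, all failure events together have probability at most $1/n$. Outside them, the error at every node is $O(\sqrt\eta\log^2n)$, which is at most $\delta$ for $C'$ large.
\end{proof}

\subsection{Recovering the coefficients}\label{sec:final}
Let $\gamma_{\min}=n^{-2C-3}$ and $\theta=2n^{-C-2}$, so that $\sqrt K\theta\le\eps/2$. In this subsection $\L$ is the Laplacian of $\mathcal{G}_M$. For $\gamma\le\gamma_{\min}$, the identity $(\I+\gamma\L)^{-1}-\I=-(\I+\gamma\L)^{-1}\gamma\L$ gives
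\[
|s_v^\gamma(k)-b_v(k)|\le2\gamma n^{C+1}\le\theta .
\]

Cover $[\gamma_{\min},n^C]$ by $O(\log n)$ intervals of the form $[a,2a]$. For complex $\gamma$ with positive real part,
\[
(\I+\gamma\L)^{-1}=\gamma^{-1}\int_0^\infty e^{-t/\gamma}\exp(-t\L)\,dt .
\]
Thus $s_v^\gamma(k)$ is analytic there, with modulus at most $|\gamma|/\mathrm{Re}\,\gamma$. The Bernstein ellipse of parameter $2$ of $[a,2a]$ lies within distance $5a/8$ of $3a/2$, where this bound is below $3$. By Fact~\ref{f:cheb}, interpolation of some degree $p=O(\log n)$ has error at most $\theta$ on every interval. Let $\Gamma$ be the set of all the interpolation points, and put
\[
\delta=\frac{\eps}{4\Lambda\sqrt{|\Gamma|}},\qquad\text{so that}\quad 1/\delta=\Ot(1/\eps).
\]

For part (a), apply Lemma~\ref{lem:track} to each graph $H^\gamma$ of Lemma~\ref{lem:sparse}. Since $d=\Ot(\delta^{-2})$, the total cost is $\Ot(m)+Kn^{1+o(1)}\eps^{-4}$. For part (b), we may assume $d\le n$. Apply Lemma~\ref{lem:track} directly to the weights $\gamma a_e$ for each $\gamma\in\Gamma$, at total cost $Kdn^{1+o(1)}\eps^{-2}$. In both cases the stored vectors satisfy
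\[
\|\tilde\s_v^\gamma-\s_v^\gamma\|_2\le2\delta\qquad\text{for all }M,\ v\le M\text{ and }\gamma\in\Gamma .
\]
In case (a) this holds on an event of probability at least $1-1/n$ that does not involve $(\alpha,\beta)$.

Now take any admissible $(\alpha,\beta)$. If $\gamma_k\le\gamma_{\min}$, let $y_v(k)=b_v(k)$. Otherwise, let $y_v(k)$ be the value at $\gamma_k$ of the interpolant of the stored numbers $\tilde s_v^\gamma(k)$ on an interval containing $\gamma_k$. The barycentric formula computes it in $O(\log n)$ operations. Define
\[
\tilde Z_M(k,v)=\frac{\sqrt{\sigma_k}}{\sigma_k+\alpha}\,y_v(k).
\]
By Fact~\ref{f:cheb},
\[
|y_v(k)-s_v^{\gamma_k}(k)|\le\theta+\Lambda\max_{\gamma\in\Gamma}|\tilde s_v^\gamma(k)-s_v^\gamma(k)| .
\]
Since $\|\w\|_\alpha^2=\sum_k(\sigma_k+\alpha)(\mathbf{u}_k^\top\w)^2$, equation \eqref{eq:modes} gives
\begin{align*}
\|\tilde\w_v-\hat\w_v\|_\alpha
&=\Big(\sum_k\frac{\sigma_k}{\sigma_k+\alpha}\big(y_v(k)-s_v^{\gamma_k}(k)\big)^2\Big)^{1/2}\\
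&\le\sqrt K\theta+\Lambda\Big(\sum_{\gamma\in\Gamma}\|\tilde\s_v^\gamma-\s_v^\gamma\|_2^2\Big)^{1/2}
\le\frac\eps2+2\Lambda\sqrt{|\Gamma|}\,\delta=\eps .
\end{align*}

Finally, for a fixed pair $(\alpha,\beta)$, a change in one stored number affects at most one entry of $\tilde\Z_M$. Recomputing that entry each time multiplies the cost by $O(\log n)$ and keeps the whole matrix in memory. This proves Proposition~\ref{prop:main}. \qed

\end{document}
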